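# A Sample Complexity Dichotomy for the Quantification Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantification asks for the proportion of each class in an unlabeled sample whose class mix differs from that of the training data. It is studied separately from classification largely because it should be easier, since a good count does not require correct individual labels. We determine when this is true for linear models with margin $1/R$, with no assumption on the dimension or on the shape of the class distributions. Classification in this setting takes $\Theta(R^2)$ examples.

The answer depends on the geometry of the decision regions. If every split of the classes into two groups is linearly separable with a margin, quantification takes $\widetilde\Theta(R^{4/3})$ examples, and a one-pass stochastic method attains this rate. If the convex hulls of the two groups overlap for some split, it takes $\widetilde\Theta(R^2)$ examples, whatever the algorithm. The first case includes binary halfspaces. The second includes the usual multi-class and ordinal linear models as soon as there are three classes. In both cases we also determine the dependence on the accuracy, up to logarithmic factors.

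## 1 Introduction

*Quantification* [2] is the problem of estimating class prevalences in unlabeled data, given labeled examples of each class. Its standard model of drift is *prior probability shift*: the prevalences change arbitrarily between training and testing, while the distribution of each class stays fixed.

The usual case for treating quantification as a task of its own rests on Vapnik's principle [3]. The available data may suffice to estimate an aggregate even when they do not suffice to predict each item. Kar et al. [1] developed streaming methods that train binary linear models directly for quantification measures, and left the multi-class case for later. Their guarantees concern optimization on the training distribution. They do not say whether counting under drift needs less data than classifying.

Later statistical guarantees do not settle this either. They assume a classifier with a well-conditioned confusion matrix, or class means that are far apart compared with the sampling error. For linear models with margin $1/R$, the standard ways to secure these conditions take order $R^2$ examples. That is already enough to classify.

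In this paper we show that the principle holds for some linear models and fails for others, and we identify the dividing line. Sentiment analysis gives an example.

- With the classes *negative* and *positive*, about $R^{4/3}$ examples are necessary and sufficient. At this sample size, the worst-case accuracy of every classifier tends to $1/2$.
- With a class *neutral* between them, about $R^2$ examples are necessary, and the polynomial saving disappears.

The upper bound uses stochastic gradient steps to extract a very small advantage over random guessing, and turns several such advantages into a count. The lower bound constructs two populations, with no class in common, whose difference is visible only through a long chain or a cycle of examples that share features. Such chains do not appear until the sample is nearly large enough for classification.

## 2 Related Work

**Quantification methods.** The adjusted count [2] and its probabilistic variant [4] correct a classifier's average output using its class-conditional averages. Tasche [5] examines the limits of unadjusted counts. Vaz et al. [6] analyze ratio estimators and prove a parametric lower bound. The bounds for black-box estimators [7, 8] depend on the conditioning of a given predictor.

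For mean matching [9], Dussap et al. [10] prove an error of order $(n^{-1/2}+m^{-1/2})/\sqrt{\Delta_{\min}}$, with $n$ labeled examples per class and $m$ unlabeled ones. Here $\Delta_{\min}$ measures the separation of the class means. For linear features it can be of order $R^{-2}+n^{-1}$, so the bound gives nothing below $n\approx R^2$.

**Inference without learning.** On a $k$-letter alphabet, two-sample testing takes $\Theta(k^{2/3})$ examples [11]. Gerber et al. [12] attain this with a weak classifier. Our exponent $4/3$ is the analogue with $k=R^2$, for arbitrary distributions on a ball. Kernel tests for a mixture weight are analyzed in [13] under bounded-density assumptions.

Kong and Valiant [14] estimate the performance of linear models from sublinear samples under distributional assumptions. Chen et al. [15] show that distribution-free testing of halfspaces, without a margin, is as hard as learning them. To our knowledge, no published work determines the distribution-free sample complexity of quantification for linear models with a margin.

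**Stochastic optimization.** We use averaged stochastic gradient steps [16] on the modified Huber loss [17], and a determinant argument familiar from linear bandits [18]. Our algorithm alternates learning and estimation phases, as SCAN does [1]. The usual convergence bounds for stochastic gradients are too coarse here, since their error terms are much larger than the signal we need.

## 3 Problem Setting

There are $K\ge2$ classes, with distributions $P_1,\dots,P_K$ on the unit ball of $\mathbb R^d$. The dimension $d$ is arbitrary. A quantifier receives $n$ independent examples from each $P_j$, and $m$ independent unlabeled examples from $\sum_j q_jP_j$. It outputs an estimate $\hat q$ of the prevalence vector $q$. Its *error* is $\frac12\|\hat q-q\|_1$.

A linear model computes $r$ scores $Wx$ and assigns a class according to where they fall. A *geometry* is a list of nonempty open regions $\mathcal C_1,\dots,\mathcal C_K\subset\mathbb R^r$ at positive distance from one another. The gaps between the regions provide the margin.

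We call $(P_1,\dots,P_K)$ an *instance of radius $R$* if some matrix $W$ with $\|W\|_F\le R$ satisfies
$$Wx\in\mathcal C_j\quad\text{for }P_j\text{-almost every }x,\text{ for every }j.$$
The quantifier does not know $W$. This is the noise-free form of drift used in the experiments of [1].

For a fixed geometry, let $N(\epsilon,R)$ be the least $n$ for which some quantifier, given $m=n$, has error at most $\epsilon$ with probability at least $0.9$. This must hold for every instance of radius $R$ and every $q$.

### 3.1 Class Geometries

A *split* is a partition of the classes into two nonempty groups. Its two *hulls* are the convex hulls of the unions of the regions in each group.

**Definition 1.** A geometry is *splittable* if the two hulls of every split are at positive distance. It is *entangled* if the two hulls of some split intersect.

The only remaining case is tangency, where all pairs of hulls are disjoint but some pair is at distance zero. An arbitrarily small shrinking of the regions makes such a geometry splittable, and an arbitrarily small enlargement makes it entangled. We write $\xi$ for a vector of scores in the examples below.

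**Binary halfspaces.** The regions $(1,\infty)$ and $(-\infty,-1)$ are splittable.

**Highest score.** Let $\mathcal C_j=\{\xi:\xi_j>\xi_k+1\text{ for all }k\ne j\}$. This is entangled for $K\ge3$. Indeed, $(2,0,0)\in\mathcal C_1$ is the midpoint of $(2,4,-4)\in\mathcal C_2$ and $(2,-4,4)\in\mathcal C_3$, with any further coordinates set to zero.

**Ordered classes.** The regions are $K$ intervals on a line. This is entangled for $K\ge3$.

**One versus rest.** Let $\mathcal C_j=\{\xi:\xi_j>1,\ \xi_k<-1\text{ for all }k\ne j\}$. For $K\le3$ every split isolates one class, so this is splittable. For $K\ge4$ it is entangled, since $(-4,\dots,-4)$ lies in the hull of any two regions.

**One-hot codes.** Let $\mathcal C_j=\{\xi:\|\xi-e_j\|_1<\rho\}$ with $\rho<1$. This is splittable for every $K$, because the signed sum of the coordinates separates any split.

## 4 The Sample Complexity of Quantification

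Our main result is the following.

**Theorem 2.** *Fix a geometry. There are constants $c,C,R_0>0$ such that the following hold for all $R\ge R_0$ and $0<\epsilon\le1/10$.*

1. *If the geometry is splittable, then*
$$c\,\Phi\le N(\epsilon,R)\le C\,\Phi\ln^6\Phi,\qquad\text{where }\ \Phi=\frac1{\epsilon^2}+\frac{R^{4/3}}{\epsilon^{2/3}}.$$
2. *If the geometry is entangled, then*
$$c\left(\frac1{\epsilon^2}+\frac{R^2}{\ln^5R}\right)\le N(\epsilon,R)\le C\left(\frac1{\epsilon^2}+R^2\right).$$

For comparison, a *classify and count* method builds a hard or probabilistic classifier from the labeled data and reports its average output on the unlabeled data. This includes counting with a model trained by any of the methods of [1]. The standard shattering argument gives the following bound.

**Proposition 3.** *In every geometry, a classify and count method needs $n=\Omega(R^2)$ to guarantee error at most $1/10$ with probability $0.9$, however large $m$ is.*

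Appendix D proves the proposition and derives Theorem 2 from the results below.

### 4.1 Splittable Geometries

Let $\phi(b)=\max\{-1,\min\{1,b\}\}$. Given signed examples $z_1,\dots,z_T$, consider the updates
$$v_1=0,\qquad v_{t+1}=(1-\eta\lambda)v_t+\eta\bigl(1-\phi(v_t\cdot z_t)\bigr)z_t,\qquad \bar v=\frac1T\sum_{t=1}^Tv_t. \tag{1}$$
The parameters are $\eta=\tau^2/(44\ln T)$ and $\lambda=1/(\tau\eta T)$, where $\tau\le1/100$ is a universal constant.

These updates gain an advantage of order $T/(R^2\ln T)$ over random guessing, long before they can classify accurately.

**Lemma 4.** *For a small enough universal $\tau$, the following holds. Let $z,z_1,\dots,z_T$ be i.i.d. in the unit ball, with $T\ge3$. Suppose that $w\cdot z\ge1$ almost surely for some $\|w\|\le R$. Put*
$$\Delta=\frac1{8(1+\lambda R^2)}.$$
*If $T\Delta\ge\tau^{-2}$, then $\mathbb E_z\,\phi(\bar v\cdot z)\ge\Delta$ with probability at least $0.9$.*

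A count of $K$ classes needs such an advantage along every direction in which $q$ can vary. Algorithm 1 repeatedly finds the direction that its current models measure worst, and trains a new model for it.

> **Algorithm 1. WAC: Worst-direction Adjusted Count**
>
> 1. Set $J=\lceil10K\ln n\rceil$ and $T=\lfloor n/(2J)\rfloor$. If $T<3$, return any estimate.
> 2. For $l=1,\dots,J$:
>    - *Direction.* Choose a unit vector $\theta\in\mathbb R^K$ with $\sum_j\theta_j=0$ that minimizes $\sum_{i<l}(\hat\mu_i\cdot\theta)^2$.
>    - *Learning phase.* Run (1). To form each $z_t$, pick class $j$ with probability $|\theta_j|/\|\theta\|_1$, take a fresh example $x$ of that class, and set $z_t=\operatorname{sign}(\theta_j)x$. Let $f_l(x)=\phi(\bar v\cdot x)$.
>    - *Estimation phase.* For each $j$, let $\hat\mu_{l,j}$ be the average of $f_l$ over $T$ fresh examples of class $j$.
> 3. For each $l$, let $\hat y_l$ be the average of $f_l$ over the unlabeled sample.
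> 4. Return a probability vector $\hat q$ that minimizes $\sum_l(\hat\mu_l\cdot\hat q-\hat y_l)^2$.

The algorithm reads each example at most once, stores $J$ linear models, and does not need to know $R$.

**Theorem 5.** *Suppose that for every split there is a $w$ with $\|w\|\le R$ such that, almost surely, $w\cdot x\ge1$ on one group and $w\cdot x\le-1$ on the other. Then for $n\ge2$ and every $q$, with probability at least $0.9$, the error of Algorithm 1 is at most*
$$C\,K^{5/2}\ln^3n\,\left(1+\frac{R^2}n\right)\left(\frac1{\sqrt n}+\frac1{\sqrt m}\right),$$
*where $C$ is a universal constant.*

Appendix A proves Lemma 4 and Theorem 5. The next result, proved in Appendix B, shows that the dependence on $R$ is optimal up to logarithmic factors when $m=O(n)$.

**Theorem 6.** *Let $R\ge2$. Consider binary instances in which some $w$ with $\|w\|\le R$ has $w\cdot x=1$ on one class and $w\cdot x=-1$ on the other. Every quantifier has, for some such instance and some $q$, error at least*
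$$\frac14\min\left\{1,\ \frac{R^2}{64(2n+m)\sqrt m}\right\}$$
*with probability greater than $0.1$.*

*Related work of Kong and Valiant and of Chen et al.*: The lower bounds of [14, 15] also hide a linear relation inside high-dimensional noise. They show that the relation can be made undetectable. In Theorem 6 the margin is prescribed and the relation may be detectable, so the proof must bound the information that each unlabeled example carries.

### 4.2 Entangled Geometries

In an entangled geometry, two mixtures of different classes can have the same mean. This defeats mean matching, but one might hope to separate the mixtures with nonlinear functions of weakly learned scores. The next theorem shows that no method can save more than a polylogarithmic factor.

**Theorem 7.** *Fix an entangled geometry. There are prevalence vectors $q,q'$ with disjoint supports, and a constant $C$, with the following property. Let $N=Kn+m$, and suppose that $CN\ln^5N\le R^2$. Then there is a random instance of radius $R$ for which the laws of the data under $q$ and under $q'$ are within total variation distance $0.01$.*

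The proof is in Appendix C. The hard examples resemble short documents, each containing $O(\log N)$ signed words. The score of a document is a telescoping sum over about $\log N$ levels, and the two mixtures differ only through the top level. Each level has mean zero given all levels at least two below it. A statistic that sees the top level must therefore follow shared words from document to document, descending at most one level at each step. With high probability, the sample contains no such sequence.

For the ordered classes $(-\infty,-3)$, $(-1,1)$, $(3,\infty)$, the proof gives $q=(\frac12,0,\frac12)$ and $q'=(0,1,0)$. So even the prevalence of the top class is hard to estimate, although a hyperplane separates it from the rest. Merging the other two classes shows that the binary saving is lost if the composition of the negative class drifts, or if only positive examples are labeled.

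*Related work on lower bounds*: Matching the statistics of small collisions is a standard method in distribution testing [19]. The telescoping levels are inspired by Nesterov's hard function for gradient methods [20] and by the zero-chains of [21]. Here the chain constrains every estimator, because the sparsity of the sample limits how far information can travel along it.

## 5 Conclusion

For linear models with a margin, quantification is polynomially cheaper than classification when every split of the classes is linearly separable. It is as expensive, up to logarithmic factors, when the hulls of some split overlap. In particular, the binary case is not representative of the standard multi-class models.

Our bounds leave polylogarithmic gaps, and they do not cover tangent geometries. They also count labeled and unlabeled examples together. The number of labels needed when unlabeled data are unlimited remains open.

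## A Proof of Theorem 5

### A.1 Proof of Lemma 4

In this proof, $C$ denotes universal constants that do not depend on $\tau$. We write $\mathbb E_z$ for expectation over a fresh $z$, and a bar for an average over $t=1,\dots,T$. The assumptions give $\eta\le\tau$ and $\eta\lambda\le\tau$.

Let $H(b)=\int_0^b\phi$ and $G(v)=\mathbb E_z\phi(v\cdot z)$. Let $u$ maximize $\mathbb E_z[u\cdot z-H(u\cdot z)]-\frac\lambda2\|u\|^2$. Write $a=u\cdot z$ and $p=\phi(a)$, both functions of $z$. Optimality gives
$$\lambda u=\mathbb E_z[(1-p)z]. \tag{2}$$

Put $S=\lambda\|u\|^2+\mathbb E_zp^2$. Since $1-p\ge0$ and $w\cdot z\ge1$,
$$R\sqrt{\lambda S}\ge\lambda u\cdot w\ge1-\mathbb E_zp\ge1-\sqrt S.$$
Hence $S\ge(1+R\sqrt\lambda)^{-2}\ge4\Delta$, and in particular $1/T\le\tau^2S$. We will prove that
$$\mathbb E\bigl(S/2-G(\bar v)\bigr)_+\le C\tau S. \tag{3}$$
By Markov's inequality, $G(\bar v)\ge S/4\ge\Delta$ then fails with probability at most $4C\tau$. This is at most $0.1$ for small $\tau$.

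We use the convex function
$$B(b)=H(b)-H(a)-p(b-a)=H(b)+p^2/2-pb.$$
Convexity of $H$ gives $0\le B(b)\le(\phi(b)-p)(b-a)$.

**Step 1: decomposing the iterates.** Let $\chi(z)=\mathbf 1\{|a|\le1/2\}$. Since $p^2>1/4$ when $\chi=0$, we have $\Pr(\chi=0)\le4S$. Define
$$\Sigma=\mathbb E_z[\chi zz^\top],\qquad A=I-\eta(\lambda I+\Sigma),$$
so that $0\preceq A\preceq I$.

Let $\zeta_t$ be $\chi(z_t)(1-\phi(v_t\cdot z_t))z_t$ minus its conditional mean given the past. Define $\zeta'_t$ in the same way with $1-\chi$ in place of $\chi$. Then $\|\zeta_t\|\le4$ and $\mathbb E\|\zeta_t'\|^2\le16S$. For a fixed vector $y$, the conditional variance of $y\cdot\zeta_t$ is at most $4y^\top\Sigma y$.

Set
$$e_t=\eta\sum_{s<t}A^{t-1-s}\zeta_s,\qquad d_t=v_t-u-e_t.$$
By (1) and (2), $d_1=-u$ and
$$d_{t+1}=d_t-\eta\bigl(\lambda d_t+\mathbb E_z[g_tz]\bigr)+\eta\zeta'_t,\qquad g_t=\phi(v_t\cdot z)-p-\chi\,e_t\cdot z. \tag{4}$$
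We have $\|v_t\|,\|u\|\le2\eta T$ and $\|e_t\|\le4\eta T$. So these vectors and $d_t$ all have norm at most $T$.

**Step 2: bounding $e_t$.** Fix $z$ in the unit ball. Then $e_t\cdot z$ is a sum of martingale differences bounded by $4\eta$. Since $\eta\Sigma\preceq I-A$, their conditional variances sum to at most
$$4\eta\sum_{j\ge0}z^\top A^{2j}(I-A)z\le4\eta.$$
For increments bounded by $M$ and total conditional variance at most $V$, Freedman's inequality [22] bounds the two-sided tail at $\tau$ by $2\exp(-\tau^2/(2V+2M\tau/3))$. Thus
$$\Pr(|e_t\cdot z|>\tau)\le2e^{-\tau^2/(11\eta)}=2T^{-4}. \tag{5}$$

Summing a geometric series gives
$$(\lambda I+\Sigma)\bar e=\frac1T\sum_{s<T}(I-A^{T-s})\zeta_s.$$
The matrices $A$ and $\Sigma$ commute, and $u^\top\Sigma u\le S$. Therefore $u^\top(\lambda I+\Sigma)\bar e$ has second moment at most $4S/T$, and
$$\mathbb E\,|u^\top(\lambda I+\Sigma)\bar e|\le2\tau S. \tag{6}$$

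**Step 3: bounding $d_t$.** Write $\alpha=e_t\cdot z$, $\beta=d_t\cdot z$, and $b=v_t\cdot z=a+\alpha+\beta$. Expanding (4), and using $2\eta\le1$ and $2\eta\lambda\le1$, we get
$$\mathbb E\|d_{t+1}\|^2\le\mathbb E\Bigl[\|d_t\|^2-\eta\lambda\|d_t\|^2-\eta\,\mathbb E_z(2g_t\beta-g_t^2)\Bigr]+16\eta^2S.$$
Suppose that $|\alpha|\le\tau$. There are two cases.

- If $\chi=1$, then $|a+\alpha|\le3/4$ and $g_t=\phi(a+\alpha+\beta)-\phi(a+\alpha)$. So $g_t$ has the sign of $\beta$, and $\min\{|\beta|,1/4\}\le|g_t|\le|\beta|$. Hence $2g_t\beta-g_t^2\ge g_t\beta\ge H(\beta)/4$.
- If $\chi=0$, then $g_t=\phi(b)-p$. So $g_t^2\le g_t(b-a)$ and $|g_t\alpha|\le2\tau$. Hence $2g_t\beta-g_t^2\ge B(b)-4\tau$.

All of these quantities are at most $CT^2$ in absolute value. By (5), the event $|\alpha|>\tau$ therefore contributes at most $CT^{-2}\le C\tau S$ in expectation.

Define the convex function
$$\mathcal E(d,v)=\lambda\|d\|^2+\mathbb E_z\bigl[\chi H(d\cdot z)+(1-\chi)B(v\cdot z)\bigr].$$
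Using $\Pr(\chi=0)\le4S$, we have shown that
$$\mathbb E\|d_{t+1}\|^2\le\mathbb E\|d_t\|^2-\frac\eta4\,\mathbb E\,\mathcal E(d_t,v_t)+C\eta\tau S.$$
Sum over $t$ and apply Jensen's inequality. Since $\|u\|^2/(\eta T)=\tau\lambda\|u\|^2\le\tau S$, this gives
$$\mathbb E\,\mathcal E(\bar d,\bar v)\le C\tau S. \tag{7}$$

**Step 4: the advantage of $\bar v$.** Now write $\alpha=\bar e\cdot z$, $\beta=\bar d\cdot z$, and $b=\bar v\cdot z$. By (2),
$$G(\bar v)=\lambda u\cdot\bar v+\mathbb E_z\Psi,\qquad\text{where }\ \Psi=\phi(b)-(1-p)b\ \ge\ pb-(|b|-1)_+.$$

If $\chi=0$, we use $(|b|-1)_+\le H(b)$ to get $\Psi\ge p^2/2-B(b)$.

If $\chi=1$, then $p=a$ and $|a|\le1/2$. We use the three inequalities
$$a\beta\ge-\tfrac12a^2-H(\beta),\qquad(|b|-1)_+\le(|\alpha|-\tfrac14)_++(|\beta|-\tfrac14)_+,\qquad(|\beta|-\tfrac14)_+\le2H(\beta).$$
They give $\Psi\ge p^2/2+a\alpha-3H(\beta)-(|\alpha|-\frac14)_+$.

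Finally, $\lambda u\cdot\bar v\ge\frac\lambda2\|u\|^2+\lambda u\cdot\bar e-\frac\lambda2\|\bar d\|^2$. Adding these bounds,
$$G(\bar v)\ge\frac S2+u^\top(\lambda I+\Sigma)\bar e-3\mathcal E(\bar d,\bar v)-\mathbb E_z\bigl(|\bar e\cdot z|-\tfrac14\bigr)_+.$$
By convexity and (5), the last term has expectation at most $2T^{-3}$. Together with (6) and (7), this proves (3). ∎

### A.2 From advantages to a count

If $T<3$ or $T\Delta^2<\tau^{-2}$, the bound in Theorem 5 exceeds $1$ for large enough $C$. So assume that $T\ge3$ and $T\Delta^2\ge\tau^{-2}$. Put $\delta=\Delta/2$.

Condition on the epochs before epoch $l$. The signs of $\theta$ define a split, with classes of weight zero placed on either side, so Lemma 4 applies. Let $\mu_{l,j}=\mathbb E_{P_j}f_l$. Since $\phi$ is odd, with probability at least $0.9$,
$$\theta\cdot\mu_l=\|\theta\|_1\,G(\bar v)\ge\Delta.$$
Given $f_l$, the estimate $\theta\cdot\hat\mu_l$ is unbiased with variance at most $1/T$.

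Call the epoch *successful* if $\theta\cdot\hat\mu_l\ge\delta$. By Chebyshev's inequality, its conditional probability of success is at least $0.8$. By the Azuma–Hoeffding inequality, at least $J/2$ epochs succeed, except with probability $e^{-0.18J}\le0.01$.

Let $\Pi$ be the projection onto the subspace of vectors with coordinate sum zero. Regard $M_l=\sum_{i\le l}\Pi\hat\mu_i\hat\mu_i^\top\Pi$ as an operator on that subspace. We claim that $M_J\succeq\delta^2I$ whenever at least $J/2$ epochs succeed.

Suppose not. Then in each epoch $l$, the chosen $\theta$ is an eigenvector of $M_{l-1}$ with eigenvalue below $\delta^2$. No epoch decreases $\det(I+M_l/\delta^2)$, and a successful epoch multiplies it by
$$1+(\Pi\hat\mu_l)^\top(\delta^2I+M_{l-1})^{-1}\Pi\hat\mu_l\ \ge\ 1+\frac{(\theta\cdot\hat\mu_l)^2}{2\delta^2}\ \ge\ \frac32.$$
Since $\|\hat\mu_l\|^2\le K$ and $\delta^2\ge1/T$, it follows that
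$$(3/2)^{J/2}\le(1+JKT)^K\le n^{2K}.$$
This contradicts $J\ge10K\ln n$, which proves the claim.

Given $f_l$, the residual $\hat\mu_l\cdot q-\hat y_l$ has mean zero and variance at most $1/T+1/m$. With probability at least $0.95$, the squared residuals therefore sum to at most $20J(1/T+1/m)$. The sum at $\hat q$ is no larger. The claim and the triangle inequality give
$$\delta\,\|\hat q-q\|_2\le2\sqrt{20J(1/T+1/m)}.$$
To finish, use $\|\cdot\|_1\le\sqrt K\|\cdot\|_2$, $1/T\le4J/n$, and $1/\delta=O(1+KR^2\ln^2n/n)$. ∎

## B Proof of Theorem 6

Let $N=2n+m$, $D=16N$, and $s=4D/R^2$.

**The instance.** Draw one uniformly random orthogonal matrix $U$. To generate an example of class $y\in\{\pm1\}$, draw $g\sim\mathcal N(0,I_D)$ and a uniform index $k\in[100N^2]$. If $\|g\|^2\le3D$, set
$$x=U\Bigl(\frac yR,\ \frac g{2\sqrt D},\ \beta e_k\Bigr),$$
with $\beta\ge0$ chosen so that $\|x\|=1$. Otherwise set $x=U(y/R,0,0)$. In both cases $w=U(R,0,0)$ satisfies $w\cdot x=y$.

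We compare the prevalences $(1+\theta)/2$ and $1/2$ for the positive class.

**Reduction to inner products.** With probability at least $0.99$, all $N$ examples have $\|g\|^2\le3D$ and distinct indices. This follows from $\Pr(\chi_D^2>3D)\le e^{-0.45D}$ and a union bound. On this event the Gram matrix has unit diagonal and off-diagonal entries $O_{ij}/(4D)$, where
$$O_{ij}=g_i\cdot g_j+s\,y_iy_j.$$
Given its Gram matrix, the sample is a uniformly random orthogonal image of any configuration with that matrix. So it can be simulated from $O$ within total variation distance $0.01$, by a rule that does not depend on $\theta$. It suffices to compare the two laws of $O$.

Replacing $g_i$ by $y_ig_i$, we may write $O_{ij}=y_iy_jZ_{ij}$, where $Z_{ij}=g_i\cdot g_j+s$ is independent of the labels. After multiplying by the known labels, we may assume that $y_i=1$ for each labeled $i$. Let example $1$ be labeled.

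**Separating the signs.** Put $h_j=\operatorname{sign}Z_{1j}$ for unlabeled $j$, and $h_i=1$ for labeled $i$. Let $\tilde Z_{ij}=h_ih_jZ_{ij}$ and $\sigma_j=y_jh_j$. Then $O$ is a function of $(\tilde Z,\sigma)$.

The law of $\tilde Z$ does not depend on $\theta$. When $\theta=0$, the unlabeled signs $\sigma_j$ are uniform and independent of $\tilde Z$. A sign with mean $\mu$ has KL divergence at most $\mu^2$ from a uniform sign. The chain rule, summed over unlabeled $j$, therefore gives
$$\mathrm{KL}(\theta\,\|\,0)\le\theta^2\sum_j\mathbb E\Bigl(\mathbb E[h_j\mid\tilde Z,\sigma_{<j}]^2\Bigr)\le\theta^2\sum_j\mathbb E\Bigl(\mathbb E[h_j\mid\tilde Z,h_{-j}]^2\Bigr).$$
The second inequality holds because $\sigma_{<j}$ is a function of $h_{-j}$ and of labels that are independent of $Z$.

**One unlabeled example.** The pair $(\tilde Z,h_{-j})$ determines $Z$ up to negation of its $j$th row and column. Let $p$ be the density of $Z$, and let $p^j$ be its density after this negation. The $j$th summand equals
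$$\int\frac{(p-p^j)^2}{2(p+p^j)}\ \le\ \int\Bigl(\sqrt p-\sqrt{p^j}\Bigr)^2.$$

Let $\Gamma$ have rows $g_i$ for $i\ne j$. It determines all entries of $Z$ outside row and column $j$. Given $\Gamma$, row $j$ has law $\mathcal N(\pm s\mathbf 1,\Gamma\Gamma^\top)$ under the two densities. The formula for the Hellinger distance between Gaussians bounds the last integral by
$$s^2\,\mathbb E\bigl[\mathbf 1^\top(\Gamma\Gamma^\top)^{-1}\mathbf 1\bigr]=s^2\,\frac{N-1}{D-N}\le\frac{s^2}{15}.$$
Here we used the inverse Wishart mean $\mathbb E(\Gamma\Gamma^\top)^{-1}=I/(D-N)$.

Take $\theta=\min\{1,1/(s\sqrt m)\}$, so that $\mathrm{KL}\le1/15$. By Pinsker's inequality, the two laws of the data are within total variation distance $\sqrt{1/30}+0.02<0.21$. A quantifier with error below $\theta/4$ with probability $0.9$ under both would force this distance to be at least $0.8$. ∎

## C Proof of Theorem 7

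Constants in this appendix depend only on the geometry. Choose a point $\bar\xi$ in both hulls of some split. Then there are finitely supported distributions $\nu_j$ on $\mathcal C_j$, and prevalence vectors $q,q'$ supported on opposite sides of the split, such that
$$\sum_jq_j\,\mathbb E_{\nu_j}\xi=\sum_jq'_j\,\mathbb E_{\nu_j}\xi=\bar\xi. \tag{8}$$
For a class that has weight zero in both, let $\nu_j$ be any point mass in $\mathcal C_j$.

Let $A$ be a large integer constant, $L=\lceil\ln N\rceil+2$, and $\sigma=AL$.

### C.1 A chain of levels

For class $j$, generate a vector $X$ of signs as follows.

1. Draw $\xi\sim\nu_j$ and put $b=(\xi-\bar\xi)/\sigma$.
2. Draw $s_1,\dots,s_L\in\{\pm1\}^r$ with density
$$\rho=1+b\cdot(s_1+\dots+s_L)$$
relative to the uniform distribution. For large $A$, we have $|\rho-1|\le\|\xi-\bar\xi\|_1/A\le1/2$.
3. Put $s_0=0$ and $s_{L+1}=b/\rho$. For $k=1,\dots,L+1$, let $a_k=(s_k-s_{k-1})/2\in[-1,1]^r$.
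4. Encode each coordinate $a_{k,i}$ by a block of $\kappa_k$ signs, where $\kappa_k=4$ for $k\le L$ and $\kappa_{L+1}=A^2L$. The number of plus signs is $\kappa_k(1+a_{k,i})/2$, rounded randomly to a neighboring integer without bias. Their positions are uniformly random. Different blocks use independent randomness.

The vector $X$ lists all these signs. It has $M=r(4+A^2)L$ coordinates, which we call *slots*. The slots that encode $a_k$ have *level* $k$. Given $\xi$ and $s_1,\dots,s_L$, every sign in the block for $a_{k,i}$ has mean $a_{k,i}$. For a set $F$ of slots, write $X^F=\prod_{\mu\in F}X_\mu$.

**Lemma 8.** *For large enough $A$, the following hold.*

1. *There is a fixed matrix $\Theta$ with $\|\Theta\|_F^2=O(L^3)$ such that $\bar\xi+\Theta X\in\mathcal C_j$ always holds for class $j$.*
2. *The slots of level at most $L$ have the same joint law under the mixtures $q$ and $q'$.*
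3. *Let slot $\mu$ have level $k\ge2$, and let all slots in $F$ have level at most $k-2$. Then $\mathbb E[X_\mu X^F]=0$ for every class, and hence for every mixture.*

*Proof.* For part 1, let $\bar X_k\in\mathbb R^r$ list the block averages at level $k$, and define $\Theta X=2\sigma\sum_k\bar X_k$. Then
$$\|\Theta\|_F^2=4r\sigma^2\sum_k\kappa_k^{-1}=O(L^3).$$
For $k\le L$, the entries of $a_k$ lie in $\{0,\pm\frac12,\pm1\}$, so no rounding occurs and $\bar X_k=a_k$. At the top level, each average is within $2/\kappa_{L+1}$ of its target. The sum telescopes:
$$2\sigma\sum_ka_k=\sigma s_{L+1}=(\xi-\bar\xi)/\rho.$$
So $\bar\xi+\Theta X$ is within $O(1/A)$ of $\xi$. There are finitely many possible $\xi$ and the regions are open, so a large constant $A$ suffices.

For part 2, equation (8) says that $b$ has mean zero under both mixtures. So $(s_1,\dots,s_L)$ is uniform under both. The slots in question depend only on these vectors and on independent randomness.

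For part 3, let $f$ be any function of $s_1,\dots,s_{k-2}$. Given $\xi$, for every $l$ with $k-1\le l\le L+1$,
$$\mathbb E[f\,s_l]=\mathbb E_{\rm unif}[\rho\,f\,s_l]=b\;\mathbb E_{\rm unif}[f].$$
For $l\le L$ this follows by expanding $\rho$. For $l=L+1$ it follows from $\rho s_{L+1}=b$. Taking $l=k$ and $l=k-1$ gives $\mathbb E[f\,a_k]=0$.

Now take $f$ to be the conditional mean of $X^F$ given $s_1,\dots,s_L$. Since the blocks are encoded independently, part 3 follows. ∎

### C.2 The instance

Give each slot its own vocabulary of $V=20NM$ words. For each word $(\mu,v)$, draw a uniform hidden sign $u_{\mu,v}$. These signs are drawn once and define the instance.

To generate an example of class $j$, draw $X$ as above, and independent uniform words $\omega_1,\dots,\omega_M\in[V]$. Output the unit vector
$$x=\frac1{\sqrt{M+1}}\Bigl(e_0+\sum_{\mu=1}^MX_\mu\,u_{\mu,\omega_\mu}\,e_{\mu,\omega_\mu}\Bigr).$$

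Define $W$ by $We_0=\sqrt{M+1}\,\bar\xi$ and $We_{\mu,v}=\sqrt{M+1}\,u_{\mu,v}\Theta_\mu$, where $\Theta_\mu$ is column $\mu$ of $\Theta$. Then $Wx=\bar\xi+\Theta X\in\mathcal C_j$, and
$$\|W\|_F^2=(M+1)\bigl(\|\bar\xi\|^2+V\|\Theta\|_F^2\bigr)=O(NL^5).$$
So, for a large enough $C$ in the theorem, every choice of hidden signs gives an instance of radius $R$.

### C.3 Indistinguishability

Number all the examples, labeled and unlabeled, by $i\in[N]$. The data consist of the words $\omega_{i\mu}$ and the signs $Y_{i\mu}=X_{i\mu}u_{\mu,\omega_{i\mu}}$. The words have the same law under $q$ and $q'$.

A *trail* is a sequence $i_0,\mu_0,i_1,\dots,\mu_{L-1},i_L$ of examples and slots with the following properties. Consecutive examples differ, consecutive slots differ, and examples $i_l$ and $i_{l+1}$ have the same word in slot $\mu_l$.

**Claim 9.** *A trail exists with probability less than $0.01$.*

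*Proof.* A collection of $l$ word equalities has probability $V^{-l}$, provided that the equalities within each slot form a forest on the examples.

The expected number of trails with distinct examples is therefore at most $N(NM/V)^L\le1/400$.

Any other trail contains a cycle through $l\ge2$ distinct examples. The slots on this cycle are not all equal, so the forest condition holds. The expected number of such cycles is at most $\sum_{l\ge2}(NM/V)^l=1/380$. ∎

**Claim 10.** *Given words that contain no trail, $Y$ has the same law under $q$ and $q'$.*

*Proof.* We compare Fourier coefficients. Let $F\subseteq[N]\times[M]$, and let $F_i$ be its set of slots in example $i$. Call $F$ *even* if every word is used an even number of times by the pairs in $F$. Averaging over the hidden signs gives
$$\mathbb E\Bigl[\prod_{(i,\mu)\in F}Y_{i\mu}\Bigm|\omega\Bigr]=\mathbf 1\{F\text{ is even}\}\prod_{i=1}^N\mathbb E\bigl[X_i^{F_i}\bigr]. \tag{9}$$

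If $F$ uses no slot of level $L+1$, part 2 of Lemma 8 shows that (9) is the same under $q$ and $q'$.

Otherwise $F$ contains a pair $(i_0,\mu_0)$ of level $L+1$. We show that (9) vanishes under both $q$ and $q'$. Suppose that it is nonzero under one of them. Assume that we have found $(i_l,\mu_l)\in F$ of level $k\ge L+1-l$, where $l\le L-1$.

- Since $F$ is even, some other example $i_{l+1}$ has $(i_{l+1},\mu_l)\in F$ and the same word in slot $\mu_l$.
- The factor of example $i_{l+1}$ in (9) is nonzero, and $k\ge2$. By part 3 of Lemma 8, $F_{i_{l+1}}$ must contain a slot $\mu_{l+1}\ne\mu_l$ of level at least $k-1$.

Repeating this $L$ times produces a trail, which is a contradiction. So all Fourier coefficients agree. ∎

Claims 9 and 10 prove Theorem 7. ∎

## D Proofs of Theorem 2 and Proposition 3

**Embedding binary instances.** Consider a binary instance with $w\cdot x=\pm1$ according to the class. Choose points $\xi_j\in\mathcal C_j$. Replace $x$ by $(x,1)/\sqrt2$, and make each class $j\ge3$ a point mass on a new orthonormal vector.

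There is a linear map that sends $(x,1)/\sqrt2$ to
$$\frac{\xi_1+\xi_2}2+(w\cdot x)\,\frac{\xi_1-\xi_2}2$$
and sends the new vectors to $\xi_3,\dots,\xi_K$. Its norm is $O(1+\|w\|)$. So lower bounds for such binary instances hold in every geometry, with $R$ changed by a constant factor. In particular, two point masses give $N(\epsilon,R)=\Omega(\epsilon^{-2})$, the cost of estimating the bias of a coin.

**Splittable geometries.** The lower bound follows from the embedding and Theorem 6 with $m=n$.

For the upper bound, each split has an affine function of the scores that is at least $1$ on one hull and at most $-1$ on the other. After replacing $x$ by $(x,1)/\sqrt2$, Theorem 5 applies with radius $O(R)$. For $m=n$ it gives error $O\bigl(\ln^3n\,(n^{-1/2}+R^2n^{-3/2})\bigr)$. This is at most $\epsilon$ when $n$ is a large enough multiple of $\Phi\ln^6\Phi$.

**Entangled geometries.** In Theorem 7, $\frac12\|q-q'\|_1=1$, so a quantifier with error below $1/2$ would distinguish the two laws. Hence $N(\epsilon,R)=\Omega(R^2/\ln^5R)$.

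The upper bound is the usual adjusted count, and it holds in every geometry. Let $\delta$ be the least distance between two regions, and put
$$\ell_j(\xi)=\min\{1,\ 2\operatorname{dist}(\xi,\mathcal C_j)/\delta\}.$$
Using half of the labeled data, choose any $\hat W$ with $\|\hat W\|_F\le R$ that sends each example into its region. Classify $x$ by the region nearest to $\hat Wx$. A mistake on class $j$ forces $\ell_j(\hat Wx)=1$.

By Maurer's inequality [23], composing vector-valued functions with a $\Lambda$-Lipschitz loss multiplies their coordinatewise Rademacher complexity by at most $\sqrt2\Lambda$. The functions $x\mapsto\ell_j(Wx)$ thus have Rademacher complexity $O(R\sqrt r/(\delta\sqrt n))$. So for $n\ge CR^2$, with probability $0.99$, every class has error rate at most $1/4$.

The confusion matrix $Q$ then satisfies $\|Q\theta\|_1\ge\|\theta\|_1/2$ for all $\theta$. Estimate $Q$ by $\hat Q$ from the remaining labeled data, and estimate $Qq$ by the vector $\hat y$ of predicted proportions. A probability vector $\hat q$ that minimizes $\|\hat Q\hat q-\hat y\|_1$ has error $O(n^{-1/2}+m^{-1/2})$ with probability $0.95$. This completes the proof of Theorem 2. ∎

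**Proof of Proposition 3.** By the embedding, it suffices to treat the binary case. Take $k=2\lfloor R^2/2\rfloor$ orthonormal vectors, label a uniformly random half of them positive, and let each class be uniform on its vectors. Then $w=\sum_iy_ie_i$ has norm at most $R$.

Given the labeled data, the unseen vectors are exchangeable, and they include at least $k/2-n$ of each class. So the expected false positive and false negative rates of any classifier sum to at least $1-2n/k$. These two rates are the expected errors of its count at $q=(0,1)$ and $q=(1,0)$. The assumed guarantee makes each at most $0.19$, so $n\ge0.31k$. ∎
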